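# ReplayINF: Optimal Horizon-Free Regret for Large-Scale Online Ranker Evaluation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

*Online ranker evaluation* asks which of $K$ rankers users prefer, given only noisy pairwise comparisons. It is modeled as a *$K$-armed dueling bandit problem*. Under restrictions on ties, the mergeRUCB algorithm has regret $\mathcal O(K\ln(KT/\delta)/\Delta_{\min}^2)$ at time $T$ with probability $1-\delta$, where $\Delta_{\min}$ is the smallest nonzero margin between two rankers.

We introduce *replayINF*, which needs only a Condorcet winner. With probability $1-\delta$, its regret over the entire infinite run is $\mathcal O\big((K\ln(1/\delta)+\ln\ln(1/\Delta))/\Delta\big)$, where $\Delta\ge\Delta_{\min}$ is the winner's smallest margin. We prove a matching lower bound. Our full guarantee depends on the whole preference matrix. It implies an expected regret bound that never exceeds the order of the known $\sum_i\ln T/\Delta_i$ bound and can be smaller by a factor of order $K$.

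**Categories and Subject Descriptors:** H.3.3 [Information Storage and Retrieval]

**Keywords:** Online evaluation; dueling bandits; high-probability regret

## 1. INTRODUCTION

A search engine with many candidate rankers must decide which one to deploy. Interleaving lets it ask its users: the results of two rankers are mixed, and the clicks indicate which was preferred. Every comparison that involves a poor ranker degrades someone's results, and the $K$-armed dueling bandit problem [17] measures this damage as *regret*.

An evaluation is usually run once, so its regret should be bounded with high probability. The bound should also scale well with $K$. Zoghi, Whiteson and de Rijke [20] addressed both needs with mergeRUCB. Their Theorem 1 states that, with probability $1-\delta$,

$$R_T\le\frac{8\alpha pK\ln(T+T_\delta)}{\Delta_{\min}^2},\qquad T_\delta=\left\lceil\left(\frac{(4\alpha-1)K^2}{(2\alpha-1)\delta}\right)^{\frac1{2\alpha-1}}\right\rceil,\tag{1}$$

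where $\alpha>1/2$ and $p\ge4$ are parameters. It assumes that only uninformative rankers can tie and that at most a third of the rankers are uninformative.

This bound grows with $T$ and contains a factor $\ln K$. It is also quadratic in the inverse of a margin that may belong to two irrelevant rankers. We remove all of these features, together with both assumptions. Our contributions are:

1. An algorithm whose high-probability regret is independent of $T$, linear in $K$, and adaptive to the margins among suboptimal rankers (cf. §4 and Theorem 1).
2. An improvement of the expected regret bound of Saha and Gaillard [14], and a gap-free high-probability bound (cf. Corollary 2).
3. Lower bounds showing that the dependence on $K$, $\Delta$ and $\delta$ is optimal and that no term of our main bound can be dropped (cf. §6).

The contribution is theoretical. Our constants are large, and we report no experiments.

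## 2. PROBLEM SETTING

There are $K\ge2$ rankers $\rho_1,\dots,\rho_K$, which we identify with their indices. At time $t$ the algorithm picks a pair $(i_t,j_t)$. Given the past, $\rho_i$ beats $\rho_j$ with unknown probability $p_{ij}=1-p_{ji}$. Comparing a ranker with itself returns a fair coin. Write $\mathbf P=[p_{ij}]$ and $\Delta_{ij}=p_{ij}-\frac12$.

Our only assumption is that there is a *Condorcet winner*. We label it $\rho_1$, so the *gap* $\Delta_i:=\Delta_{1i}$ is positive for all $i>1$. The regret is

$$R_T=\sum_{t\le T}\frac{\Delta_{i_t}+\Delta_{j_t}}2,\qquad R_\infty=\sup_TR_T .$$

Let $\Delta=\min_{i>1}\Delta_i$, $\Delta_{\max}=\max_i\Delta_i$ and $H=\sum_{i>1}1/\Delta_i$.

Rankers close to the winner are cheap to eliminate if they are far from each other. To capture this, call a set of $n\ge2$ rankers an *$x$-crowd* if every member has $\Delta_i\le x$ and at least half of its $\binom n2$ pairs have $|\Delta_{ij}|\le x$. Define

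$$d_n=\min\{x:\text{there is an $x$-crowd of size }n\},\qquad \phi(x)=\frac{\min\{x,\Delta_{\max}\}}{x^2},\qquad G=\sum_{n=2}^K\phi(d_n).$$

By averaging, an $x$-crowd of size $n+1$ contains one of size $n$. Hence $\Delta=d_2\le\dots\le d_K\le\frac12$. Also, $d_n$ is at least the $n$-th smallest of $\Delta_1,\dots,\Delta_K$, so

$$1/\Delta\le G\le H\le K/\Delta .$$

The difference between $G$ and $H$ can be large. Suppose every suboptimal ranker has gap $\Delta$, and all pairs of suboptimal rankers have $|\Delta_{ij}|\ge\frac14$. Then $d_n\ge\frac14$ for $n\ge5$, so $G\le3/\Delta+16K\Delta$. For $\Delta=K^{-1/2}$ this is $\mathcal O(\sqrt K)$, while $H$ is of order $K^{3/2}$.

## 3. RELATED WORK

*Interleaved filter* [17] and *beat the mean* [18] scale well with $K$ but require a total order on the rankers. *RUCB* [21] requires only a Condorcet winner, at the price of an additive term quadratic in $K$. *MergeRUCB* [20] avoids that term by comparing rankers within small batches. *MergeDTS* [9] adds Thompson sampling to this scheme and has a bound of the same order as (1) under the same assumptions.

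*RMED* [8] has a variant that attains the optimal coefficient of $\ln T$ in the expected regret, for a fixed matrix as $T\to\infty$. Its lower-order terms are at least quadratic in $K$. We do not improve that asymptotic coefficient.

*Sparring* [2] lets two bandit algorithms play against each other. Saha and Gaillard [14] showed that sparring with Tsallis-INF [4, 19] has expected regret $\mathcal O(H\ln T)$. Their high-probability bound, for a different algorithm, is $K^2/2+4\sum_{i>1}(i-1)\ln(KT/\delta)/\Delta_i$. Our self-play routine is a fixed-rate form of the single-learner variant they describe.

For bandits with numerical rewards, high-probability regret independent of $T$ was obtained in [1]. For best-arm identification in that model, Chen and Li [5] postpone elimination until many arms can be removed, and charge elimination errors to the failure budget only at those times. Our outer loop uses their idea, and our iterated logarithms parallel those in their sample complexity. Searching for evidence and then verifying it on fresh samples is the approach of Karnin [7].

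The additional difficulty for dueling regret is that the cost of a comparison is hidden. Two rankers that tie with each other may both be far worse than the winner.

## 4. METHOD

ReplayINF, shown in Algorithm 1, keeps a set $U$ of candidates. It proceeds in *stages*, with stage $S$ working at precision $2^{-S}$. Each stage consists of *rounds*, and each round builds a test for every candidate.

A *test* for $\rho_i$ is a list of entries $e$, divided into at most $L$ blocks. Each entry has an opponent $j_e$ and a weight $w_e>0$. To run the test, compare $\rho_i$ with $\rho_{j_e}$ once per entry, and set $Y_e=1$ if $\rho_i$ loses and $Y_e=-1$ otherwise. The *score* is

$$F=\frac1{|w|}\sum_{\text{blocks }B}\Big(\sum_{e\in B}w_eY_e\Big)_+,\qquad |w|=\Big(\sum_ew_e^2\Big)^{1/2}.$$

An empty test scores $0$. Every run of every test uses fresh comparisons.

---

**Algorithm 1** replayINF($\delta$)

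1. Set $U=\{1,\dots,K\}$ and $J=1$.
2. **for** stage $S=1,2,\dots$ **do**
3. &emsp;**for** round $k=1,2,\dots$ **do**
4. &emsp;&emsp;Set $n=|U|$, $\lambda=\ln(2Jk/\delta)$ and $L=\lceil2^{14}\lambda\rceil$.
5. &emsp;&emsp;Build a test for each ranker in $U$ with Algorithm 2.
6. &emsp;&emsp;Run every test. Rankers scoring at least $5\sqrt L$ are *suspects*.
7. &emsp;&emsp;If there are fewer than $n/1024$ suspects, go to Line 10.
8. &emsp;&emsp;Run every test again. Remove from $U$ the rankers whose new score is at least $3\sqrt L$, keeping one if $U$ would become empty.
9. &emsp;&emsp;If $|U|=1$, compare the remaining ranker with itself forever.
10. &emsp;If Line 8 was executed in this stage, increase $J$ by one.

---

**Algorithm 2** buildTests($U,S,L$)

1. Set $\tau=nL4^S$, $\eta=1/(200\sqrt{L\tau})$ and $z_{1,i}=\sqrt n$ for $i\in U$.
2. **for** $t=1,\dots,\tau$ **do**
3. &emsp;Draw $a_t,b_t$ independently from the distribution $x_{t,i}=z_{t,i}^{-2}$ and compare them. Set $\ell_t=1$ if $a_t$ loses and $\ell_t=0$ otherwise.
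4. &emsp;Set $\chi_{t,i}=\mathbf 1[a_t=i]z_{t,i}^2$ and $z_{t+1,i}=z_{t,i}+\eta\ell_t\chi_{t,i}+\mu_t$. Here $\mu_t$ is the unique number for which all $z_{t+1,i}$ are positive and $\sum_iz_{t+1,i}^{-2}=1$.
5. Say that $i$ *sinks* if $z_{t+1,i}>4\sqrt n$ for some $t\le\tau$. Let $\sigma_i$ be the first such $t$, or $\tau$ if there is none. Let $V$ be the set of rankers that do not sink.
6. The test of a sunk ranker $i$ is a single block. For each $t\le\sigma_i$ with $a_t=i$, it has an entry with opponent $b_t$ and weight $z_{t,i}^2$.
7. If $V\neq\emptyset$, arrange $V$ in a cycle and draw independent uniform shifts $s_1,\dots,s_L\in\{0,\dots,|V|-1\}$. The test of $i\in V$ has $L$ blocks. Block $l$ has $4^S$ entries of weight $1$, whose opponent is the ranker $s_l$ places after $i$.

---

Algorithm 2 starts with Tsallis-INF playing against itself (Lines 2–4), which has small regret while the winner is in $U$. The tests inherit this guarantee. A sunk ranker only replays comparisons already made (Line 6). The other rankers were always drawn with probability at least $1/(16n)$, so comparing them with each other is affordable too (Line 7). The algorithm therefore never needs to estimate what a comparison costs.

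## 5. PERFORMANCE GUARANTEES

Table 1 lists the remaining notation. The letters $C$ and $c$ denote positive absolute constants whose values may change from line to line.

**Table 1: Notation for the analysis.**

| Symbol | Definition |
|---|---|
| $\mathrm{ll}(x)$ | $\ln(1+\ln x)$, for $x\ge1$ |
| $q$ | $\ln(2/\delta)$ |
| $\Vert X\Vert_q$ | $(\mathbf E\lvert X\rvert^q)^{1/q}$ |
| $\kappa(n)$ | $\max\{2,\lceil n/4\rceil\}$ |
| strong test | a test with expected score at least $7\sqrt L$ |
| wasted round | a round that reaches Line 8 and removes fewer than $n/2048$ rankers |

**THEOREM 1.** *Let $\mathbf P$ have a Condorcet winner, let $0<\delta\le\frac12$, and put*

$$\Lambda=\sum_{n=2}^K\phi(d_n)\left[\ln\frac1\delta+\mathrm{ll}\Big(\min\Big\{\frac Kn,\frac1{d_n}\Big\}\Big)\right]+\frac{\mathrm{ll}(1/\Delta)}\Delta .$$

*With probability at least $1-\delta$, replayINF($\delta$) satisfies $R_\infty\le C\Lambda$. In particular, it then satisfies*

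$$R_\infty\le C\,\frac{K\ln(1/\delta)+\mathrm{ll}(1/\Delta)}{\Delta}.\tag{2}$$

Inequality (2) follows from the first bound because $\phi(d_n)\le1/\Delta$ and $\sum_n\mathrm{ll}(K/n)\le\ln(K^K/K!)\le K$. For all values of the parameters, (2) is at most a constant multiple of (1). Furthermore,

$$\Lambda\le G\big(\ln(1/\delta)+\mathrm{ll}(K)\big)+\mathrm{ll}(1/\Delta)/\Delta .\tag{3}$$

The analysis also gives finite-horizon guarantees.

**COROLLARY 2.** *Let $T\ge2$.*

*(a) With $\delta=1/T$, we have $\mathbf ER_T\le CG\ln T$. With restarts, this holds for all $T$ without knowledge of $T$.*

*(b) For $0<\delta\le\frac12$, with probability at least $1-\delta$ we have $R_T\le C\sqrt{T\,(K\ln(1/\delta)+\mathrm{ll}(T))}$.*

Theorem 1 rests on the following description of one round. Note that $1\le q\le\lambda\le L$.

**LEMMA 3.** *Condition on the history before a round of stage $S$ that starts with $1\in U$ and $|U|=n\ge2$.*

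*(a) The regret $Q$ of the round satisfies $\|Q\|_L\le CnL\,\phi(2^{-S})$.*

*(b) If Line 8 is reached, then given everything before it, $\rho_1$ is removed with probability at most $e^{-2L}$.*

*(c) The round is wasted with probability at most $e^{-7n\lambda}$.*

*(d) If $d_{\kappa(n)}>2^{19-S}$, the round exits at Line 7 with probability at most $e^{-6\lambda}$.*

This in turn needs two facts about self-play. In Algorithm 2, let $\mathbf E_t$ denote expectation given the steps before $t$, and put

$$r_t=\frac{\Delta_{a_t}+\Delta_{b_t}}2,\qquad g_t=\mathbf E_tr_t=\sum_jx_{t,j}\Delta_j,\qquad D=\sum_{t\le\tau}(r_t+g_t).$$

The parameters satisfy $L\eta^2\tau=200^{-2}$ and $\sqrt n/\eta=200nL2^S$.

**LEMMA 4.** *Suppose $1\in U$.*

*(a) $\|D\|_L\le1600\,nL2^S$.*

*(b) With probability at least $1-8e^{-L}$, all but at most $n/4$ of the sunk rankers have strong tests.*

Both parts follow from the next lemma, a pathwise form of the standard potential argument for this family of algorithms [4, 19].

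**LEMMA 5.** *Fix $i\in U$. Let $v_t$ be determined by the first $t$ steps and satisfy $\mathbf E_tv_t=\sum_jx_{t,j}\Delta_{ij}$ and $|v_t|\le(1+\chi_{t,i})/2$. Define*

$$\beta_t=\min\{\eta,\eta^2z_{t,a_t}\},\qquad \xi_t=\eta(\ell_t\chi_{t,i}-\ell_t+v_t)+\beta_t .$$

*Then, for $0\le t\le\tau$,*

$$z_{t+1,i}+\eta\sum_{s\le t}v_s\le2\sqrt n+\sum_{s\le t}\xi_s .\tag{4}$$

*Moreover, $\mathbf E_t\xi_t\le\eta^2\sqrt n$, $\;|\xi_t|\le3\eta z_{t,i}^2$ and $\mathbf E_t\xi_t^2\le9\eta^2z_{t,i}^2$.*

We also use the bounded differences inequality.

**LEMMA 6 (McDiarmid [12]).** *Let $f$ be a function of independent random variables, and suppose that changing the $e$-th variable changes $f$ by at most $c_e$. For $y>0$, each of the events $f-\mathbf Ef\ge y$ and $f-\mathbf Ef\le-y$ has probability at most $\exp(-2y^2/\sum_ec_e^2)$.*

For the score of a fixed nonempty test we may take $c_e=2w_e/|w|$, so that $\sum_ec_e^2=4$.

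**PROOF OF LEMMA 5.** Let $\tilde z_j=z_{t,j}+\eta\ell_t\chi_{t,j}$. The function $\mu\mapsto\mu+\sum_j(\tilde z_j+\mu)^{-1}$ is convex on $\mu>-\min_j\tilde z_j$, and its derivative vanishes at $\mu_t$. Comparing with $\mu=0$ gives

$$\mu_t+\sum_j\frac1{z_{t+1,j}}\le\sum_j\frac1{\tilde z_j}\le\sum_j\frac1{z_{t,j}}-\eta\ell_t+\beta_t .$$

The second inequality uses $\frac1{z+\eta z^2}=\frac1z-\eta+\frac{\eta^2z}{1+\eta z}$. Since $\sum_j1/z_{1,j}=\sqrt n$, telescoping yields $\sum_{s\le t}\mu_s\le\sqrt n+\sum_{s\le t}(\beta_s-\eta\ell_s)$. Substituting this into $z_{t+1,i}=\sqrt n+\sum_{s\le t}(\eta\ell_s\chi_{s,i}+\mu_s)$ proves (4).

By symmetry, $\mathbf E_t\ell_t=\frac12$. Also $\mathbf E_t[\ell_t\chi_{t,i}]=\frac12-\sum_jx_{t,j}\Delta_{ij}$. Hence

$$\mathbf E_t\xi_t=\mathbf E_t\beta_t\le\eta^2\sum_j\sqrt{x_{t,j}}\le\eta^2\sqrt n .$$

Finally, $|\beta_t-\eta\ell_t|\le\eta$ gives $|\xi_t|\le\frac32\eta(1+\chi_{t,i})$. The last two claims follow because $z_{t,i}\ge1$, $\mathbf E_t\chi_{t,i}=1$ and $\mathbf E_t\chi_{t,i}^2=z_{t,i}^2$. □

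The obstacle in Lemma 4(a) is that the noise grows when the winner is drawn rarely. By (4), a single process dominates both the regret and the size of this noise. Its relative increments are therefore small, and we can bound its $L$-th power directly.

**PROOF OF LEMMA 4.** We use the inequality $e^y\le1+y+y^2$ for $y\le1$.

*(a)* Apply Lemma 5 with $i=1$ and $v_t=(r_t+g_t)/2\in[0,\frac12]$. By (4),

$$Z_t:=3\sqrt n+\sum_{s\le t}\xi_s\ \ge\ \sqrt n+z_{t+1,1}+\eta\sum_{s\le t}v_s .\tag{5}$$

Let $\sigma$ be the first $t\le\tau$ with $Z_t>1/(3L\eta)$, or $\tau$ if there is none. For $1\le t\le\sigma$, put $u_t=\xi_t/Z_{t-1}$. Since $Z_{t-1}\ge\max\{\sqrt n,z_{t,1}\}$,

$$Lu_t\le3L\eta Z_{t-1}\le1,\qquad\mathbf E_tu_t\le\eta^2,\qquad\mathbf E_tu_t^2\le9\eta^2 .$$

Thus $\mathbf E_t(Z_t/Z_{t-1})^L\le\mathbf E_te^{Lu_t}\le\exp(10L^2\eta^2)$. Iterating for the stopped process gives

$$\|Z_\sigma\|_L\le3\sqrt n\exp(10L\eta^2\tau)\le4\sqrt n .$$

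If $\sigma=\tau$, then $\eta D/2\le Z_\sigma$ by (5). Otherwise $\eta D/2\le\eta\tau/2\le1/(3L\eta)<Z_\sigma$. Hence $\|D\|_L\le8\sqrt n/\eta=1600nL2^S$.

*(b)* Fix $i$ and apply Lemma 5 with $v_t=\chi_{t,i}\Delta_{ib_t}$. Put $\theta=2L/\sqrt n$. For $t\le\sigma_i$ we have $z_{t,i}^2\le16n$, so $\theta\xi_t\le96L\eta\sqrt n\le1$ and

$$\mathbf E_te^{\theta\xi_t}\le1+2L\eta^2+576L^2\eta^2\le\exp(578L^2\eta^2).$$

Therefore $\mathbf E\exp(\theta\sum_{t\le\sigma_i}\xi_t)\le e^L$, and $\sum_{t\le\sigma_i}\xi_t>\sqrt n$ has probability at most $e^{-L}$. By Markov's inequality, with probability at least $1-8e^{-L}$ this happens for at most $n/8$ rankers. In addition, at most $n/8$ rankers are drawn as $a_t$ more than $8\tau/n$ times.

Let $i$ be a sunk ranker outside these two groups. Inequality (4) at $t=\sigma_i$ gives $\sum_{t\le\sigma_i}v_t\le-\sqrt n/\eta$. In a fresh run of its test, $\mathbf EY_e=-2\Delta_{ij_e}$, so $\sum_ew_e\mathbf EY_e\ge2\sqrt n/\eta$. Its weights satisfy $|w|\le16n\sqrt{8\tau/n}\le46\sqrt{n\tau}$. Hence $\mathbf EF\ge\frac{400}{46}\sqrt L\ge7\sqrt L$. □

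**PROOF OF LEMMA 3.** Each $i\in V$ has $x_{t,i}\ge1/(16n)$ for all $t$, so $\sum_{i\in V}\Delta_i\le16ng_t$. Summing over $t$ gives

$$L4^S\sum_{i\in V}\Delta_i\le16D .\tag{6}$$

*(a)* One run of the tests of all sunk rankers repeats each self-play comparison at most once, so it costs at most $D$. Every shift permutes $V$, so the cost of one run of the other tests equals the left side of (6). Thus $Q\le D+2\cdot17D=35D$. Now combine Lemma 4(a) with $D\le2nL4^S\Delta_{\max}$, and note that $\phi(2^{-S})=\min\{2^S,4^S\Delta_{\max}\}$.

*(b)* In any test of $\rho_1$, each block sum has nonpositive mean and variance at most $\sum_{e\in B}w_e^2$. The expectation of its positive part is thus at most $(\sum_{e\in B}w_e^2)^{1/2}$. By Cauchy–Schwarz, $\mathbf EF\le\sqrt L$. Lemma 6 gives $\Pr(F\ge3\sqrt L)\le e^{-2L}$.

*(c)* Fix the tests, and imagine that the second run is always performed. Let $F_i$ and $F_i'$ be the two scores of $\rho_i$. The events $F_i-F_i'\ge2\sqrt L$ are independent over $i$. Each has probability at most $e^{-L}$, by Lemma 6 with $\sum c_e^2=8$. In a wasted round, more than $n/2048$ of them occur. A union bound over subsets of $U$ bounds the probability of this by $2^ne^{-Ln/2048}\le2^ne^{-8n\lambda}\le e^{-7n\lambda}$.

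*(d)* By Lemma 4 and Markov's inequality, with probability at least $1-9e^{-L}$ the self-play satisfies both $D\le4400nL2^S$ and the conclusion of Lemma 4(b). Fix such an outcome. We show that at least $n/512$ tests are strong, except with probability $e^{-L/1024}$ over the shifts.

1. *$|V|\le n/2$.* At least $n/2$ rankers sink, so at least $n/4$ have strong tests.

2. *$|V|>n/2$.* Put $h=\kappa(n)$ and $\varepsilon=2^{19-S}$. Then $h\le|V|$ and $|V|-h+1\ge n/4$. By (6), $\sum_{i\in V}\Delta_i\le70400\,n2^{-S}$. So the $h$ members of $V$ with the smallest gaps all have gaps at most $281600\cdot2^{-S}\le\varepsilon$.

   Since $d_h>\varepsilon$, they do not form an $\varepsilon$-crowd. Hence $V$ contains at least $h(h-1)/4\ge n^2/128$ ordered pairs $(i,j)$ with $\Delta_{ji}>\varepsilon$.

   Call a block of $i$ *good* if its opponent $j$ has $\Delta_{ji}>\varepsilon$. Let $nf_l$ be the number of members of $V$ whose $l$-th block is good. A shift sends $i$ to $j$ with probability at least $1/n$. So the $f_l$ are independent, lie in $[0,1]$, and have mean at least $1/128$. By the Chernoff bound, $\sum_lf_l\ge L/256$ except with probability $e^{-L/1024}$.

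   In that event at least $n/512$ rankers have at least $L/512$ good blocks. Each of them has
   $$\mathbf EF\ge\frac{(L/512)\cdot4^S\cdot2\varepsilon}{2^S\sqrt L}\ge7\sqrt L .$$

By Lemma 6, a ranker with a strong test fails to be a suspect with probability at most $e^{-2L}$. By Markov's inequality, at least half of these rankers are suspects, except with probability $2e^{-2L}$. The round therefore exits at Line 7 with probability at most $12e^{-L/1024}\le12e^{-16\lambda}\le e^{-6\lambda}$. □

We can now prove the theorem. A union bound over stages would cost $K\,\mathrm{ll}(1/\Delta)/\Delta$. We avoid it by adding the regrets of the stages in the norm $\|\cdot\|_q$ and passing to a probability only at the end.

**PROOF OF THEOREM 1.** Call a round *live* if it is played and starts with $1\in U$. Let $n_{S,k}$ be the size of $U$ at the start of round $k$ of stage $S$ if that round is live, and $0$ otherwise. Put $n_S=n_{S,1}$. Let $J_S$ be the value of $J$ during stage $S$, or $1$ if that stage is not reached, and put $\lambda_S=q+\ln J_S$. Let $Q_S$ be the total regret of the live rounds of stage $S$.

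*The winner survives.* Line 8 is executed at most once for each value of $(J,k)$. By Lemma 3(b), $\rho_1$ is ever removed with probability at most $\sum_{J,k\ge1}(\delta/(2Jk))^4\le\delta/2$.

*The cost of a stage.* Let $\|\cdot\|_{q,S}$ denote the norm conditional on the history before stage $S$. Unless round $k$ is wasted, $n_{S,k+1}\le(1-2^{-11})n_{S,k}$. By Lemma 3(c), a live round is wasted with probability at most $e^{-14q}$. Minkowski's inequality gives

$$\|n_{S,k+1}\|_{q,S}\le(1-2^{-11}+e^{-14})\|n_{S,k}\|_{q,S}\le(1-2^{-12})\|n_{S,k}\|_{q,S}.$$

In particular, a stage almost surely has finitely many live rounds. By Lemma 3(a),

$$\|Q_S\|_{q,S}\le C\phi(2^{-S})\sum_{k\ge1}(1-2^{-12})^{k-1}n_S(\lambda_S+\ln k)\le C\phi(2^{-S})\,n_S\lambda_S .\tag{7}$$

*The number of candidates.* For $2\le m\le K$, let $S_m$ be the least $S$ with $2^{19-S}<d_{\kappa(m)}$. If $n_{S+1}\ge m$, then $n_S\ge m$, and some live round of stage $S$ with at least $m$ rankers exited at Line 7. For $S\ge S_m$, Lemma 3(d) and the monotonicity of $d_n$ bound the conditional probability of this by $\sum_k(\delta/(2k))^6\le e^{-5q}$. Hence

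$$\Pr(n_S\ge m)\le e^{-5q(S-S_m)_+}.\tag{8}$$

*The counter.* Suppose $n_S\ge2$. A stage executes Line 8 if and only if its first round does. So $J_S=1+J^++J^-$, where $J^-$ counts the earlier stages whose first round was wasted, and $J^+$ counts those whose first round removed at least a $2^{-11}$ fraction of $U$. We have $J^+\le2^{11}\ln(K/n_S)$ and $J_S\le S$, so $J_S\le\min\{S,1+J^+\}(1+J^-)$. Therefore

$$\lambda_S\le C\psi_S(n_S)+\ln(1+J^-),\qquad\text{where }\psi_S(m):=q+\min\{\ln S,\mathrm{ll}(K/m)\}.$$

Let $X_s=n_s\lambda_s$ if the first round of stage $s$ is live and wasted, and $X_s=0$ otherwise. Let $M_S=\max\{0,X_1,\dots,X_{S-1}\}$. If $J^-\ge1$, the last stage $s$ counted by $J^-$ has $J_s\ge J^-$ and $n_s\ge n_S$. Hence $n_S\ln(1+J^-)\le M_S$. Since $\psi_S(m)$ is nonincreasing in $m$,

$$n_S\lambda_S\le C\sum_{m=2}^K\psi_S(m)\mathbf 1[n_S\ge m]+M_S\mathbf 1[n_S\ge2].\tag{9}$$

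This also holds when $n_S=0$. Lemma 3(c) gives $\mathbf Ee^{X_s}\le2$, so $\Pr(M_S>\ln(2S)+y)\le e^{-y}$ for $y\ge0$. Consequently,

$$\|M_S\|_{2q}\le\ln(2S)+2q .\tag{10}$$

*Summing over stages.* Combine (7)–(10), using Cauchy–Schwarz for the last term of (9):

$$\|Q_S\|_q\le C\phi(2^{-S})\left[\sum_{m=2}^K\psi_S(m)e^{-2(S-S_m)_+}+(q+\ln S)e^{-2(S-S_2)_+}\right].$$

Halving $x$ multiplies $\phi(x)$ by a factor between $2$ and $4$, and $4e^{-2}<1$. So the sum over $S$ of each term is at most a constant times its value at $S_m$, or at $S_2$ for the last term.

By the minimality of $S_m$, we have $2^{-S_m}\ge2^{-20}d_{\kappa(m)}$. Thus $\phi(2^{-S_m})\le C\phi(d_{\kappa(m)})$ and $\ln S_m\le C+\mathrm{ll}(1/d_{\kappa(m)})$. Finally, $\kappa(m)\le m$, the map $\kappa$ takes each value at most seven times, and $\phi(d_2)=1/\Delta$. We conclude that $\|\sum_SQ_S\|_q\le C\Lambda$.

By Markov's inequality, $\sum_SQ_S\le eC\Lambda$ except with probability $e^{-q}=\delta/2$. By (8), almost surely only finitely many rounds are live. So if $\rho_1$ survives, the algorithm eventually compares it with itself forever, and $R_\infty=\sum_SQ_S$. □

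**PROOF OF COROLLARY 2.** *(a)* If $\Delta<1/T$, then $R_T\le T\le G$. Otherwise every iterated logarithm in $\Lambda$ is at most $\ln T$, so $\Lambda\le3G\ln T$. The failure event adds at most $\delta T=1$ to the expectation. For unknown $T$, restart the algorithm on epochs of lengths $2^{2^j}$. The logarithms of the lengths used by time $T$ sum to $\mathcal O(\ln T)$.

*(b)* We may assume $Kq\le T$, since otherwise $R_T\le T$ suffices. Let $I_S$ indicate that stage $S$ begins within the first $T$ steps and that $n_S\ge2$. If $I_S=1$, then $n_S\lambda_S4^{S-1}\le T$. For $S=1$ this is our assumption. For $S\ge2$ it holds because the last round of stage $S-1$ had $n_S$ rankers and $L\ge\lambda_S$.

Thus only stages with $\ln S\le\mathrm{ll}(T)$ matter. For these, (9) and (10) give $\|n_S\lambda_S\|_q\le C(Kq+\mathrm{ll}(T))$. By (7),

$$\Big\|\sum_SI_SQ_S\Big\|_q\le C\sum_S\min\big\{2^S(Kq+\mathrm{ll}(T)),\ 2^{-S}T\big\}\le C\sqrt{T(Kq+\mathrm{ll}(T))}.$$

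If $\rho_1$ survives, then $R_T\le\sum_SI_SQ_S$. Markov's inequality finishes the proof. □

## 6. LOWER BOUNDS

Call an algorithm *$\delta$-sound* if, for every $K\times K$ matrix with a Condorcet winner, $R_T/T\to0$ with probability at least $1-\delta$. Any algorithm that bounds $R_\infty$ on all such matrices with probability $1-\delta$ is $\delta$-sound. Let $R^\delta(\mathbf P)$ be the least $x\in[0,\infty]$ with $\Pr_{\mathbf P}(R_\infty\le x)\ge1-\delta$.

The three bounds below are counterparts, for regret quantiles, of the sample complexity bounds of Mannor and Tsitsiklis [11], Farrell [6], and Chen and Li [5]. The proofs follow their change-of-measure approach.

**THEOREM 7.** *Let $\delta\le1/20$, and fix a $\delta$-sound algorithm.*

*(a) If $\Delta_{ji}\le\Delta_i\le\frac14$ for all $i>1$ and all $j$, then $R^\delta(\mathbf P)\ge cH\ln(1/\delta)$.*

*(b) For every $M$, and for all but $C\sqrt M$ of the integers $3\le r\le M$, some matrix with $\Delta=2^{-r}$ has $R^\delta(\mathbf P)\ge c\,\mathrm{ll}(1/\Delta)/\Delta$.*

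*(c) If $K$ exceeds an absolute constant, some matrix has $R^\delta(\mathbf P)\ge c\,\mathrm{ll}(K)\big(H+\mathrm{ll}(1/\Delta)/\Delta\big)$.*

Apply (a) to the matrix in which all suboptimal rankers tie and have gap $\Delta$. Together with (b), this shows that (2) is optimal up to a constant for every $K$, every $\delta\le1/20$, and a density-one set of dyadic scales $\Delta$.

For every individual matrix in (a), the first term of (3) is optimal whenever $\ln(1/\delta)\ge\mathrm{ll}(K)$. Part (c) shows that the iterated logarithm inside the sum defining $\Lambda$ cannot be deleted.

Let $N_i$ be the total number of comparisons between $\rho_i$ and other rankers. Let $\nu_i(\mathbf P)\in[0,\infty]$ be its smallest median. For $y\in[0,\frac18]^K$ with $y_1=0$, let $\mathbf P(y)$ have entries $p_{jl}=\frac12+y_l-y_j$. If $y_2,\dots,y_K>0$, this matrix satisfies the condition in (a), with $\Delta_i=y_i$.

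**LEMMA 8.** *Fix $i>1$ and a $\delta$-sound algorithm with $\delta\le1/20$.*

*(a) Under the condition of Theorem 7(a), we have $\nu_i\ge\ln(1/\delta)/(120\Delta_i^2)$ and $\Pr\big(N_i\le1/(1200\Delta_i^2)\big)\le0.2$.*

*(b) Fix $y_j\in(0,\frac18]$ for $j\notin\{1,i\}$. Let $\mathbf P^r$ be $\mathbf P(y)$ with $y_i=2^{-r}$, and put $\alpha_r=4^{-r}\nu_i(\mathbf P^r)$. Then $\sum_{r\ge3}e^{-25\alpha_r}\le25600$.*

**PROOF.** Let $\mathrm{kl}$ denote binary relative entropy. Suppose $\mathbf P$ and $\mathbf P'$ differ only in row and column $i$, by at most $\varepsilon$ per entry, and the changed entries of $\mathbf P'$ lie in $[\frac14,\frac34]$. Then every event $E\subseteq\{N_i\le u\}$ satisfies

$$\mathrm{kl}\big(\Pr\nolimits_{\mathbf P}(E),\Pr\nolimits_{\mathbf P'}(E)\big)\le6u\varepsilon^2 .\tag{11}$$

To see this, draw in advance the algorithm's randomness and the outcomes of all comparisons not counted by $N_i$. These have the same law under both matrices. Together with the first $\lfloor u\rfloor$ counted outcomes, they determine whether $E$ occurs. Each counted outcome contributes divergence at most $(p-p')^2/(p'(1-p'))\le6\varepsilon^2$. The chain rule and data processing give (11). We also use $\mathrm{kl}(a,b)\ge a\ln(1/b)-\ln2$.

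*(a)* Define $\mathbf P'$ by $p'_{ij}=1-p'_{ji}=\max\{p_{ij},\frac12+\Delta_i\}$ for $j\ne i$, leaving the other entries unchanged. Its Condorcet winner is $\rho_i$, and (11) applies with $\varepsilon=2\Delta_i$.

Let $A$ be the event that the fraction of steps comparing $\rho_1$ with itself tends to one. Soundness gives $\Pr_{\mathbf P}(A)\ge1-\delta$ and $\Pr_{\mathbf P'}(A)\le\delta$. Take $E=A\cap\{N_i\le u\}$. If $\nu_i$ is finite, then $u=\nu_i$ gives

$$24\nu_i\Delta_i^2\ge0.45\ln(1/\delta)-\ln2\ge0.2\ln(1/\delta).$$

For $u=1/(1200\Delta_i^2)$, Pinsker's inequality gives $\Pr_{\mathbf P}(E)\le\delta+0.1$. Hence $\Pr_{\mathbf P}(N_i\le u)\le2\delta+0.1\le0.2$.

*(b)* Terms with $\alpha_r=\infty$ vanish. For the others, let $E_r=\{4^r/1200<N_i\le\alpha_r4^r\}$. By (a), $E_r$ has probability at least $\frac14$ under $\mathbf P^r$. Let $\mathbf P^\infty$ be $\mathbf P(y)$ with $y_i=0$. Inequality (11) with $\varepsilon=2^{-r}$ yields $\Pr_{\mathbf P^\infty}(E_r)\ge e^{-24\alpha_r}/16$.

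On $E_r$ we have $1/\alpha_r\le4^r/N_i<1200$. Summing a geometric series shows that $\sum_r\mathbf 1[E_r]/\alpha_r\le1600$ always. Take expectations under $\mathbf P^\infty$ and use $1/\alpha_r\ge e^{-\alpha_r}$. □

**PROOF OF THEOREM 7.** On the event $R_\infty\le R^\delta(\mathbf P)$ we have $\sum_{i>1}\Delta_iN_i\le2R^\delta(\mathbf P)$. The intersection of this event with $\{N_i\ge\nu_i\}$ has probability at least $0.45$. Taking expectations over the event gives

$$\sum_{i>1}\Delta_i\nu_i(\mathbf P)\le5R^\delta(\mathbf P).\tag{12}$$

*(a)* Combine (12) with Lemma 8(a).

*(b)* Use Lemma 8(b) with $i=2$ and $y_j=\frac18$ for $j>2$. At most $25600\sqrt M$ values $r\le M$ have $\alpha_r\le(\ln r)/50$. For all other values, (12) gives $R^\delta(\mathbf P^r)\ge2^r(\ln r)/250$.

*(c)* Let $M=\lceil\log_2K\rceil$ and $Z=\sum_{r=3}^{M+2}2^{-r}$. Draw $y_2,\dots,y_K$ independently, with $y_i=2^{-r}$ having probability $2^{-r}/Z$ for $3\le r\le M+2$. Then $\mathbf EH=(K-1)M/Z$. By Lemma 8(b) and Jensen's inequality,

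$$\mathbf E\big[\Delta_i\nu_i\mid(y_j)_{j\ne i}\big]=\frac1Z\sum_{r=3}^{M+2}\alpha_r\ge\frac M{25Z}\ln\frac M{25600}.$$

For large $K$, (12) therefore gives $\mathbf ER^\delta(\mathbf P(y))\ge c\,\mathrm{ll}(K)\,\mathbf EH$. For large $K$ we also have $\mathrm{ll}(1/\Delta)/\Delta\le8K\ln(M+3)\le\mathbf EH$. The claimed inequality thus holds on average over $y$, and hence for some $y$. □

## 7. RECENT DEVELOPMENTS

Maiti et al. [10] identify a Condorcet winner with $\sum_{i>1}\Delta_i^{-2}\ln(1/\delta)$ comparisons, up to logarithmic factors. Saad, Thuot and Verzelen [13] improve this by using quantiles of the margins among suboptimal rankers, a theme that $d_n$ shares. Wang and Ding [15] develop an identify-then-exploit framework for both identification and regret minimization.

A procedure that identifies the winner in $N$ comparisons gives $R_\infty\le\Delta_{\max}N$. In general this is quadratic in the inverse gaps. It can still be smaller than $\Lambda$, for example when a poor ranker decisively beats a nearly optimal one. Interleaving the two procedures gives the smaller of the two guarantees, apart from the factor $\Delta_{\max}$.

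**PROPOSITION 9.** *Suppose that, with probability at least $1-\delta$, a procedure $\mathcal A$ stops within $N$ comparisons and returns $\rho_1$. The value of $N$ need not be known. Before Line 5 of each round of replayINF, let $\mathcal A$ make up to $nL2^S$ further comparisons, and commit to its output if it stops. Then $R_\infty\le C\min\{\Lambda,N\}$ with probability at least $1-3\delta$.*

**PROOF.** Couple the algorithm with independent complete runs of replayINF and $\mathcal A$. The extra comparisons cost at most $nL2^S\Delta_{\max}\le nL\phi(2^{-S})$ per round, so Lemma 3(a) remains valid when they are included. Hence, with probability at least $1-2\delta$, the procedure $\mathcal A$ succeeds, $\rho_1$ survives, and $R_\infty\le C\Lambda$.

Number the rounds consecutively. Let $\omega_j$ be the value of $nL2^S$ in round $j$, and let $Q^{(j)}$ be that round's regret. Let $\sum'$ range over the live rounds with $\omega_1+\dots+\omega_j\le N$, a condition determined before the round is played. Jensen's inequality and Lemma 3(a) give

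$$\mathbf E\Big({\sum}'Q^{(j)}\Big)^q\le N^{q-1}\,\mathbf E\,{\sum}'\omega_j\big(Q^{(j)}/\omega_j\big)^q\le(CN)^q .$$

On the event above, no other rounds are played, and the comparisons of $\mathcal A$ cost at most $N$. Markov's inequality adds failure probability $\delta/2$. □

## 8. CONCLUSION

We determined the optimal order of high-probability regret over an infinite run, in terms of $K$, $\Delta$ and $\delta$, for dueling bandits with a Condorcet winner. ReplayINF attains it without restrictions on ties, and does better when the nearly optimal rankers can be told apart from each other.

Several questions remain. The constants must be reduced before the method is practical. We do not claim that $\Lambda$ is optimal for every individual matrix. Finally, for Gaussian best-arm identification, the iterated logarithms in the sum of [5] have recently been replaced by gap entropy [3, 16]. We do not know whether a single algorithm can achieve the same refinement for dueling regret.
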